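# Optimal dimension-free rates for learning stationary k-means centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical $k$-means methods are local: they seek centers that coincide with the means of their own Voronoi cells. For data streamed from a distribution, online $k$-means is known to approach such stationary configurations, but the rate has been open. This paper determines how many samples stationarity requires, for arbitrary distributions on the unit ball in arbitrary dimension. We first show that the classical online rule, whose step-size is the inverse cluster count, has only a logarithmic worst-case rate. We then prove that centers in the convex hull of $n$ samples, if no relocation of a single center improves them on the sample, are within mean squared distance $\widetilde{\mathcal O}(k/n)$ of their population cell means. No margin condition is needed. This improves the available dimension-free bound $\widetilde{\mathcal O}(\sqrt{k/n})$ and is minimax optimal up to logarithms. We further give a polynomial-time algorithm whose output has squared population gradient $\widetilde{\mathcal O}(k/n)$. Finally, we show that ordinary empirical local minima admit no dimension-free guarantee.

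## 1. Introduction

The $k$-means problem asks for $k$ centers that minimize the expected squared distance from a random point to its nearest center. It is the basic model of clustering and vector quantization. Since global minimization is intractable, one uses local methods such as Lloyd's algorithm [1] or the online rule of MacQueen [2, 3]. Their target is a *stationary* configuration, in which each center is the mean of its cell.

The convergence of these methods has been studied in several settings. Tang and Monteleoni [4] obtained rates for stochastic $k$-means on a finite data set under geometric stability conditions. Portales et al. [5] proved that Lloyd's algorithm converges when it is run on a known subanalytic density. For a stream from an unknown distribution, Dasgupta et al. [6] proved asymptotic stationarity for a broad class of online rules and left the question of rates open. The underlying statistical question goes back to Pollard [7], who proved consistency of global empirical minimizers and asked about locally optimal ones.

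Much more is known about the *excess cost* of the global empirical minimizer. It is $\mathcal O(k/\sqrt n)$ in any dimension [8], and this was improved to $\widetilde{\mathcal O}(\sqrt{k/n})$ in [9, 10]. The excess cost dominates the mean squared distance between centers and cell means. To our knowledge, this gives the best dimension-free bound on that distance so far. The route cannot give more, because the minimax excess cost is $\Omega(\sqrt{k/n})$ in high dimension [11]. Faster rates are known only under regularity or margin conditions on the distribution [12, 13].

One could instead try to show that empirical gradients converge uniformly. *However, the gradient of the $k$-means loss jumps across cell boundaries, and in high dimension the centers can overfit the side on which each sample falls.* Foster et al. [14] showed that gradients of nonsmooth losses need not converge uniformly at a dimension-free rate, and they recovered convergence by assuming a margin. For $k$-means, almost every partition of a noisy high-dimensional sample can be a fixed point of Lloyd's algorithm [15].

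We show that optimality with respect to one center at a time supplies the required margin. Our contributions are the following.

1) We give finite-time rates for online $k$-means with count-based step-sizes. MacQueen's rule can need $\exp(\Omega(\epsilon^{-1/2}))$ samples to bring the squared gradient below $\epsilon$, even for two centers on a line.
2) We prove a $\widetilde{\mathcal O}(k/n)$ stationarity bound for all configurations that are stable under single-center moves. It is free of the dimension and of the distribution.
3) We give a polynomial-time algorithm, *Lloyd descent with margin probes* (LD-mp), that attains squared gradient $\widetilde{\mathcal O}(k/n)$.
4) We prove that the rate in 2) is minimax optimal up to logarithms, and that stability cannot be weakened to local minimality.

Section 2 formulates the problem and Section 3 describes the algorithms. Section 4 states the results, which are proved in Section 5. Section 6 treats kernel clustering, and Section 7 concludes.

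*Notations:* $\mathbb B$ is the closed unit ball of $\mathbb R^d$. We write $u_\pm=\max\{\pm u,0\}$ and $Qh=\int h\,dQ$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\widetilde{\mathcal O}$ hides powers of $\log n$.

## 2. Problem formulation

This section defines the cost and the measures of stationarity.

### 2.1. k-Means over a Distribution

**Assumption 1.** The points $X_1,\dots,X_n$ are i.i.d. from a Borel probability measure $P$ on $\mathbb B$, and $2\le k\le n$. The initial configuration $x^0\in\mathbb B^k$ is deterministic.

Let $P_n$ be the empirical measure. For $x=(x_1,\dots,x_k)$, define
$$a_i(z)=\|z-x_i\|^2,\qquad \ell_x=\min_i a_i,\qquad \nu_i=\min_{j\ne i}a_j-a_i .$$
We call $\nu_i$ the *signed margin* of center $i$. The population and empirical costs are $W(x)=P\ell_x$ and $W_n(x)=P_n\ell_x$.

Let $I(z)$ be the smallest index minimizing $a_i(z)$, and let $V_i=\{z:I(z)=i\}$. Then $\{\nu_i>0\}\subseteq V_i\subseteq\{\nu_i\ge0\}$. Put
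$$p_i=P(V_i),\qquad g_i=\int_{V_i}(z-x_i)\,dP(z).$$
When ties have probability zero, $\nabla_{x_i}W=-2g_i$. We use the notation $\|\nabla W(x)\|^2=4\sum_i\|g_i\|^2$ in all cases.

### 2.2. Measures of Stationarity

For $\kappa\ge0$, and with $0/0=0$, define
$$G_\kappa(x)=\sum_i\frac{\|g_i\|^2}{p_i+\kappa}=\max_{\theta_1,\dots,\theta_k}\sum_i\Big(2\langle g_i,\theta_i\rangle-(p_i+\kappa)\|\theta_i\|^2\Big).\tag{1}$$
If $u_i$ is the mean of $P$ on $V_i$, then $G_0(x)=\sum_ip_i\|x_i-u_i\|^2$. We call $G_0$ the *Lloyd gap*, since it is the cost saved by moving every center to its cell mean with the cells held fixed. In particular,
$$G_0(x)\le W(x)-\inf W,\qquad \|\nabla W(x)\|^2\le4(1+\kappa)G_\kappa(x).\tag{2}$$

Stationarity alone can be achieved by placing all centers at the sample mean. A useful method must also retain the quality of its initialization. We therefore define the risk of an output $\hat x$ as
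$$\mathcal R(\hat x)=\mathbb E\Big[G_0(\hat x)+\big(W(\hat x)-2W(x^0)\big)_+\Big].$$

## 3. Learning stationary centers

This section recalls the online rule, introduces stability, and presents LD-mp.

### 3.1. Online k-Means with Counts

Fix $q\in(0,1]$. Start from $x^0$ with counts $N_i=1$. When $X_{t+1}$ arrives, let $i=I(X_{t+1})$ and set
$$N_i\leftarrow N_i+1,\qquad x_i\leftarrow x_i+N_i^{-q}(X_{t+1}-x_i).\tag{3}$$
Denote the resulting configuration by $x^{t+1}$. MacQueen's rule is the case $q=1$.

### 3.2. Stable Configurations

Let $\mathcal K$ be the convex hull of $X_1,\dots,X_n,x_1^0,\dots,x_k^0$. It contains all centers produced by (3) or by Lloyd's algorithm from $x^0$.

**Definition 1.** A configuration $x\in\mathcal K^k$ is *$\kappa$-stable* if, for every $i$ and every $\theta\in\mathbb R^d$,
$$W_n(x)-W_n(x_1,\dots,x_i+\theta,\dots,x_k)\le\kappa\|\theta\|^2+1/n .$$

Projecting centers onto $\mathcal K$ does not increase $W_n$. Hence every minimizer of $W_n$ over $\mathcal K^k$ is $0$-stable. A $0$-stable configuration is also reached from $x^0$ after at most $4n$ optimal relocations of single centers. This is a continuous version of single-swap local search [16].

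### 3.3. Learning Process

An optimal relocation is a nonconvex problem in $d$ variables. LD-mp replaces it with one eigenvector computation and a line search. Let $\eta=1/(2n)$, and let $\mathcal T$ be the set of integer powers of two in $[\eta/2,1]$.

- **(Lines 3–4)** Each sample is weighted by its inverse margin. The leading direction of the weighted samples is one in which a small move changes many assignments.
- **(Lines 5–6)** The center is probed along that direction and then recentered. The probe $s=0$ is a Lloyd step for one center.
- **(Line 7)** A candidate is accepted only if it lowers the empirical cost.

**Algorithm 1** (LD-mp)

1. Choose $x\in\mathcal K^k$, for example $x^0$ or an iterate of (3).
2. For each $i=1,\dots,k$, carry out lines 3–6.
3. Form $M_i=P_n\big[(z-x_i)(z-x_i)^\top/(|\nu_i(z)|+\eta)\big]$.
4. Find a unit vector $v$ with $v^\top M_iv\ge\lambda_{\max}(M_i)/2$.
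5. For each $s\in\{0\}\cup\mathcal T\cup(-\mathcal T)$, find the samples in cell $i$ when $x_i$ is replaced by $x_i+sv$.
6. For each such nonempty set, form a candidate from $x$ by replacing $x_i$ with the mean of the set.
7. If some candidate lowers $W_n$ by at least $\eta^2/4$, adopt it and return to line 2. Otherwise output $x$.

## 4. Main Results

Assumption 1 is in force throughout. For $\delta\in(0,1)$, put
$$L=\log(2n/\delta),\qquad \varepsilon=kL^{9/2}/n .$$

### 4.1. Rate Analysis of the Online Rule

We begin with the rule (3). The proof is in Section 5.2.

**Theorem 1** (Rates with count-based step-sizes).

*i) The iterates of (3) satisfy*
$$\min_{t<n}\mathbb E\|\nabla W(x^t)\|^2\le\frac{8\big(1+k\sum_{m=2}^{n+1}m^{-2q}\big)}{\sum_{m=2}^{n+1}m^{-q}} .$$
*This is $\mathcal O(k/\log n)$ for $q=1$ and $\mathcal O(k\log n/\sqrt n)$ for $q=1/2$.*

*ii) Let $q=1$, $d=1$, $k=2$ and $x^0=(-1/3,1/3)$. For every $n$, there is a distribution $P$ such that*
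$$\mathbb P\Big[\min_{t\le n}\|\nabla W(x^t)\|^2\ge c/\log^2n\Big]\ge c .$$

Part i) is the descent argument of [2]. Part ii) shows that MacQueen's rule has no polynomial rate that is uniform over distributions.

### 4.2. Fast Rates for Stable Configurations

The next theorem is our main result. It and its corollary are proved in Sections 5.3 and 5.4.

**Theorem 2** (Dimension-free fast rate). *With probability at least $1-\delta$, for every $\kappa\ge0$ and every $\kappa$-stable $x$,*
$$G_\kappa(x)\le C\varepsilon .\tag{4}$$
*On the same event, every $x\in\mathcal K^k$ satisfies*
$$W(x)\le W_n(x)+C\big(\sqrt{\varepsilon W_n(x)}+\varepsilon\big).\tag{5}$$

**Corollary 1** (Risk bound). *If $\hat x$ is $0$-stable and $W_n(\hat x)\le W_n(x^0)$, then $\mathcal R(\hat x)\le Ck(\log n)^{9/2}/n$.*

**Remark 1.** The proof balances two estimates at every margin scale $\tau$. Stability forces the variance caused by a margin error $\tau$ to be proportional to $\tau$. Centers in a convex hull of data have metric entropy $\widetilde{\mathcal O}(k/\tau)$, whereas arbitrary centers can require order $k/\tau^2$. The product of the variance and the entropy is therefore independent of $\tau$.

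LD-mp achieves stability with a logarithmic $\kappa$, as proved in Section 5.5.

**Theorem 3** (Polynomial time). *Algorithm 1 stops after at most $64n^2$ accepted moves and uses polynomially many arithmetic operations in $n,k,d$. Its output $\hat x$ is $\kappa$-stable with $\kappa=5+20\log_2(8n)$. Consequently, with probability at least $1-\delta$, it satisfies (5) and*
$$\|\nabla W(\hat x)\|^2\le CkL^{11/2}/n .$$

### 4.3. Lower Bounds

The last two theorems are proved in Sections 5.6 and 5.7.

**Theorem 4** (Minimax lower bound). *Let $d\ge k+1$. There is an $x^0$ such that every estimator $\hat x$, possibly randomized, satisfies*
$$\sup_P\mathcal R(\hat x)\ge ck/n .$$
*If $G_0$ is replaced by $\|\nabla W\|^2$ in the risk, the lower bound $c/n$ holds.*

Together with Corollary 1, this shows that $\widetilde\Theta(k/\epsilon)$ samples are necessary and sufficient for risk $\epsilon$.

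**Theorem 5** (Local minima do not suffice). *Let $k=2$. For every even $n$, there is a distribution in dimension $n^3+1$ with the following property. With probability tending to one as $n\to\infty$, $W_n$ has a strict local minimizer $x$ that is a fixed point of Lloyd's algorithm and satisfies $\|\nabla W(x)\|\ge1/10$.*

## 5. Proof of Main Results

We first collect the tools and then prove the results in order.

### 5.1. Preliminary Analysis

Fix $x\in\mathbb B^k$, an index $i$ and a vector $\theta$. Write
$$\nu=\nu_i,\qquad w=\|\theta\|^2,\qquad f(z)=\langle z-x_i,\theta\rangle,\qquad b=w-2f .$$
Moving $x_i$ to $x_i+\theta$ changes $a_i$ to $a_i+b$. Since $\ell_x=\min_{j\ne i}a_j-\nu_+$, the loss decreases by
$$\gamma(\nu,b)=(\nu-b)_+-\nu_+ .$$
The function $\gamma$ is $1$-Lipschitz in each argument and lies between $0$ and $-b$. It is nonnegative for $\nu\le0$ and equals $\max\{-b,-\nu\}$ for $\nu\ge0$.

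For $D\ge0$ we have the identity $(A+D)_++(A-D)_+=2A_++(D-|A|)_+$. Taking $A=\nu-w$ and $D=2|f|$ bounds the combined gain of the moves $\pm\theta$:
$$\gamma(\nu,w-2f)+\gamma(\nu,w+2f)\ge(2|f|-w-|\nu|)_+-2\min\{\nu_+,w\}.\tag{6}$$

The first lemma is a quantitative form of the classical fact that an optimal quantizer has no mass on its cell boundaries [17].

**Lemma 6.** *Let $x$ be $\kappa$-stable. Put $r=\min\{\nu_+,w\}$ and $B=P_nr+\kappa w+1/n$. Suppose that $\tau>0$ and that, on the sample,*
$$\nu-3\tau\le\tilde\nu\le\nu-\tau,\qquad|\tilde b-b|\le\min\{\tau,\sqrt{\tau w}\}.\tag{7}$$
*Then $e=\gamma(\tilde\nu,\tilde b)-\gamma(\nu,b)$ satisfies $P_ne^2\le C\tau B\log n$.*

**Proof.** For $s\ge1$, let $E_s=(2s|f|-s^2w-|\nu|)_+$. Apply (6) to $s\theta$ and use stability for the moves $\pm s\theta$. Since $\min\{\nu_+,s^2w\}\le s^2r$, we get $P_nE_s\le2s^2B$. Define
$$\Phi=r+\frac1n+\sum_s s^{-2}E_s,$$
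where $s$ runs over the powers of two in $[1,4n]$. Then $P_n\Phi\le CB\log n$. It suffices to prove $e^2\le C\tau\Phi$ at each sample point. Note that (7) gives $|e|\le4\tau$.

**Case 1:** $\nu\le w$, so that $r=\nu_+$. By (7), $\tilde\nu\le\nu$ and $\tilde\nu-\tilde b\le\nu-b$. Hence both values of $\gamma$ lie in $[-\nu_+,(\nu-b)_+]$. From $\nu=2\nu_+-|\nu|$ we get $(\nu-b)_+\le2r+E_1$. Thus $|e|\le3\Phi$, and $e^2\le12\tau\Phi$.

**Case 2:** $\nu>w$, so that $r=w$. We first check that $\min\{|f|,f^2/\nu\}\le2\Phi$.

- If $|f|\ge\nu$, then $|f|\le w+E_1\le\Phi$.
- If $\nu/(2n)\le|f|<\nu$, take the power of two $s\in[\nu/|f|,2\nu/|f|)$. Then $w+s^{-2}E_s\ge|f|/s\ge f^2/(2\nu)$.
- If $|f|<\nu/(2n)$, then $f^2/\nu\le1/n$, because $\nu\le4$.

Since $|b|\le3\max\{w,|f|\}$ and $w\le\Phi$, it follows that
$$\min\{|b|,b^2/\nu\}\le18\Phi .\tag{8}$$

Write $e=e_1+e_2$, where $e_1=\gamma(\tilde\nu,\tilde b)-\gamma(\tilde\nu,b)$ and $e_2=\gamma(\tilde\nu,b)-\gamma(\nu,b)$. Then $e_1^2\le\tau w\le\tau\Phi$ and $|e_2|\le\min\{3\tau,|b|\}$.

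If $\nu\ge|b|+3\tau$, both terms of $e_2$ equal $-b$, so $e_2=0$. Otherwise $\max\{|b|,3\tau\}>\nu/2$, and (8) gives
$$e_2^2\le\frac{3\tau b^2}{\max\{|b|,3\tau\}}\le3\tau\min\{|b|,2b^2/\nu\}\le108\,\tau\Phi .\qquad\blacksquare$$

For the entropy estimate we use the Gram–Schmidt walk, a constructive form of Banaszczyk's vector balancing theorem.

**Lemma 7** ([18]). *Let $\|v_j\|\le1$ and $y_j\in[-1,1]$ for $j=1,\dots,m$. There are random signs $\sigma_j$ such that $Y=\sum_j(\sigma_j-y_j)v_j$ satisfies $\mathbb Ee^{\langle u,Y\rangle}\le e^{20\|u\|^2}$ for all $u$.*

Part i) of the next lemma follows the use of discrepancy to compress kernel means and convex combinations [19, 20, 21]. Part ii) uses the perceptron covering argument of [22].

**Lemma 8.** *Let $Z\subset\mathbb B$ have at most $3n$ points, and let $0<\tau\le16$. There is a family $\mathcal A_\tau$ of functions on $Z$, with $\log|\mathcal A_\tau|\le C(\log n)^{3/2}/\tau$, that has the following properties.*

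*i) For each $u\in\operatorname{conv}Z$, some member is uniformly within $\tau/2$ of $z\mapsto\|z-u\|^2$.*

*ii) Let $u,u'\in\operatorname{conv}Z$, and suppose $w=\|u'-u\|^2$ is zero or at least $n^{-2}$. Then some member is uniformly within $\min\{\tau,\sqrt{\tau w}\}$ of $b(z)=\|z-u'\|^2-\|z-u\|^2$.*

**Proof.** i) Write $u=\sum_{z\in Z}\lambda_zz$ as a convex combination, and let $m$ be a positive integer. Apply Lemma 7 to the vectors $(z,1)/\sqrt2$, with $y_z=2(m\lambda_z-\lfloor m\lambda_z\rfloor)-1$. Put $n_z=\lfloor m\lambda_z\rfloor+(1+\sigma_z)/2$. These are nonnegative integers, and $\sum_z(n_z-m\lambda_z)(z,1)=Y/\sqrt2$.

A union bound over $|Z|+1$ directions gives an outcome with
$$\max_{z'\in Z}\Big|\Big\langle z',\sum_zn_zz-mu\Big\rangle\Big|\le C_0\sqrt{\log n},\qquad\sum_zn_z\le m+C_0\sqrt{\log n},$$
for an absolute constant $C_0$. Choose $m=\lceil8C_0\sqrt{\log n}/\tau\rceil$ and put $\tilde u=m^{-1}\sum_zn_zz$. Let $t$ be $\|u\|^2$ rounded down to a multiple of $\tau/4$. Then $\|z\|^2-2\langle z,\tilde u\rangle+t$ has error at most $\tau/2$ on $Z$. There are at most $(3n+1)^{m+C_0\sqrt{\log n}}$ choices of $\tilde u$ and $1+4/\tau$ choices of $t$.

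ii) If $w=0$, use the zero function. If $w\ge\tau$, use a difference of two functions from i).

Otherwise, let $\theta=u'-u$, and let $\rho$ be the power of two in $(\sqrt{\tau w}/8,\sqrt{\tau w}/4]$. Start from $v=0$. While some $z\in Z$ has $|\langle z,\theta-v\rangle|>\rho$, add $\pm\rho z$ to $v$, with the sign of that inner product. Each step lowers $\|\theta-v\|^2$ by at least $\rho^2$, so there are at most $w/\rho^2\le64/\tau$ steps.

We have $b(z)=-2\langle z,\theta\rangle+t_0$, where $|t_0|=|\|u'\|^2-\|u\|^2|\le2\sqrt w$. Round $t_0$ to a multiple $t$ of $\rho$. Then $-2\langle z,v\rangle+t$ has error at most $3\rho\le\sqrt{\tau w}$. There are $\mathcal O(\log n)$ choices of $\rho$. For each, there are at most $(6n+1)^{64/\tau}$ choices of $v$ and $C/\sqrt\tau$ choices of $t$. $\blacksquare$

The last tool combines symmetrization with chaining. Let $\tau_j=16\cdot2^{-j}$ for $0\le j\le J$, where $J=\lceil\log_2(16n)\rceil$.

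**Lemma 9.** *Fix $n$ pairs of points. Independent fair coins assign one point of each pair to $P_n$ and the other to $P_n'$. Let $\mathcal N_j$ be fixed families of functions on these points with $\log|\mathcal N_j|\le CkL^{3/2}/\tau_j$. With probability at least $1-\delta/2$, the following holds for all functions $\phi$ and all $V\ge0$. If there are $\phi_j\in\mathcal N_j$ with*
$$\phi_0=0,\qquad\|\phi-\phi_j\|_\infty\le8\tau_j,\qquad P_n(\phi-\phi_j)^2\le\tau_jLV\qquad(0\le j\le J),$$
*then $|(P_n'-P_n)\phi|\le C(\sqrt{\varepsilon V}+\varepsilon)$.*

**Proof.** Fix a function $h$ and a number $H>0$. The quantity $Q=(P_n+P_n')h^2$ does not depend on the coins. Apply Hoeffding's inequality to $h$ and to $h^2$. With probability at least $1-4e^{-H}$,
$$|(P_n'-P_n)h|\le2\sqrt{HQ/n},\qquad Q-2P_nh^2\le2\|h\|_\infty\sqrt{HQ/n}.$$
The second inequality implies $Q\le4P_nh^2+4H\|h\|_\infty^2/n$. Hence
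$$|(P_n'-P_n)h|\le4\sqrt{HP_nh^2/n}+4H\|h\|_\infty/n .\tag{9}$$

Take $H_j=CkL^{3/2}/\tau_j$ with a sufficiently large constant. With probability at least $1-\delta/2$, inequality (9) holds with $H=H_j$ for every $1\le j\le J$ and every $h\in\mathcal N_j-\mathcal N_{j-1}$.

For $h=\phi_j-\phi_{j-1}$, we have $P_nh^2\le6\tau_jLV$ and $\|h\|_\infty\le24\tau_j$. Each of these $J\le CL$ increments therefore contributes at most
$$C\sqrt{kL^{5/2}V/n}+CkL^{3/2}/n .$$
The remainder $\phi-\phi_J$ contributes at most $16/n$. Summing proves the lemma. $\blacksquare$

### 5.2. Proof of Theorem 1

i) Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. If center $i$ moves by $\Delta_t$, evaluating the new centers on the old cells gives
$$W(x^{t+1})\le W(x^t)-2\langle g_i,\Delta_t\rangle+\|\Delta_t\|^2 .$$
Given $\mathcal F_t$, the middle term has expectation
$$-2\sum_i(N_i+1)^{-q}\|g_i\|^2\le-\tfrac12(t+2)^{-q}\|\nabla W(x^t)\|^2 .$$
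On every path, $\sum_{t<n}\|\Delta_t\|^2\le4k\sum_{m=2}^{n+1}m^{-2q}$. Sum over $t$ and use $0\le W\le4$.

ii) We work on $[-3,3]$ with $x^0=(-1,1)$. Rescaling by $1/3$ changes only constants.

**The distribution.** Let $0<\zeta\le1/10$ and $F(y)=\sqrt{1+2\zeta y+y^2}$ on $[-1,1]$. On this interval, $F(y)>|y|$, $F\le3/2$, $|F'|\le3/4$ and $F''\ge2/7$. Extend $F$ by its tangent lines at $\pm1$, and put $\bar F(y)=\max\{F(y),|y|\}$. This function is convex and equals $|y|$ for $|y|\ge3$. Thus $P=\bar F''/2$, in the distributional sense, is a probability measure on $[-3,3]$.

The function $\mathbb E|X-y|-\bar F(y)$ is affine. It equals $-\mathbb EX$ for $y\ge3$ and $\mathbb EX$ for $y\le-3$. Hence it vanishes identically, and $\mathbb EX=0$.

The rule preserves the order $x_1<x_2$. Put $y=(x_1+x_2)/2$ and $D=(x_2-x_1)/2-F(y)$. For $|y|<1$,
$$W=\mathbb E\Big(|X-y|-\frac{x_2-x_1}2\Big)^2=\mathbb EX^2-1-2\zeta y+D^2 .$$
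Here $p_1=(1+F'(y))/2$ and $p_2=(1-F'(y))/2$ are both at least $1/8$, and $\nabla D=(-p_1,p_2)$. Therefore
$$g_1=\zeta/2+p_1D,\qquad g_2=\zeta/2-p_2D .\tag{10}$$
Since $p_2g_1+p_1g_2=\zeta/2$, we have $\|\nabla W\|\ge\zeta$ whenever $|y|<1$.

**The initial phase.** Let $t_0$ be a large even constant. Let $\mathcal E$ be the event that the first $t_0$ samples alternate between $(-1,-1+1/t_0)$ and $(1-1/t_0,1)$. Its probability is at least $(7t_0)^{-t_0}$. On $\mathcal E$, we have $|y_t|\le1/t_0$ for $t\le t_0$, and at time $t_0$ we have $|D|\le2/t_0$ and $N_1=N_2>t_0/2$.

We condition on $\mathcal E$. The constants $C$ below do not depend on $t_0$ or $\zeta$.

**The exit time.** Let $T$ be the first $t\ge t_0$ at which $|y_t|>1/2$ or $\min_iN_i<t/16$. For $t_0\le t<T$, the next step has length at most $C/t$, so $|y_{t+1}|<1$. By Cauchy–Schwarz, $\sum_ip_i^2/(N_i+1)\ge1/(t+4)$. Taylor's formula and (10) give
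$$\begin{aligned}\mathbb E[D_{t+1}^2\mid\mathcal F_t]&\le\Big(1-\frac2{t+4}\Big)D_t^2+\frac{C\zeta|D_t|}t+\frac C{t^2}\\&\le\Big(1-\frac3{2t}\Big)D_t^2+\frac{C\zeta^2}t+\frac C{t^2}.\end{aligned}$$
By induction, $\mathbb E[D_t^2\mathbf 1_{t<T}]\le C(1/t+\zeta^2)$.

By (10), the conditional drift of $y_t$ before $T$ has absolute value at most $C(|D_t|+\zeta)/t$. Its martingale increments are at most $C/t$. Summing the drift and applying Doob's inequality,
$$\mathbb E\max_{t_0\le t\le\max\{t_0,\,T\wedge n\}}|y_t|\le C\big(t_0^{-1/2}+\zeta\log n\big).$$

Before $T$, each count increases with conditional probability at least $1/8$. By Azuma's inequality, the probability that a small count causes the exit is at most $2\sum_{t\ge t_0}e^{-t/512}$.

Choose $t_0$ large and $\zeta=c/\log n$ with $c$ small. Markov's inequality then gives $\mathbb P[T>n\mid\mathcal E]\ge1/2$, which proves the claim. $\blacksquare$

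### 5.3. Proof of Theorem 2

Let $X_1',\dots,X_n'$ be an independent copy of the sample. Primes denote quantities computed with its empirical measure $P_n'$ in place of $P$. Condition on the unordered pairs $\{X_t,X_t'\}$. Let $Z$ consist of their points and the initial centers. Then $Z$ does not depend on which point of each pair belongs to the sample.

**Step 1: The approximating families.** Fix $\tau=\tau_j$. Choose $\tilde a_i,\tilde b_i\in\mathcal A_\tau$ and $\tilde w_i\in\tau\mathbb Z\cap[0,4]$ for $i\le k$. Define
$$\tilde\nu_i=\min_{l\ne i}\tilde a_l-\tilde a_i-2\tau,\qquad\tilde\gamma_i=\gamma(\tilde\nu_i,\tilde b_i),$$
and form the three functions
$$\tilde\psi=\max_i(\tilde\gamma_i)_+-\max_i(\tilde\gamma_i)_-,\qquad\tilde r=\sum_i\min\{(\tilde\nu_i)_+,\tilde w_i\},\qquad\tilde\ell=(\min_i\tilde a_i-\tau)_+ .$$
Let $\mathcal N_j$ contain all functions obtained in this way. By Lemma 8, $\log|\mathcal N_j|\le CkL^{3/2}/\tau_j$. Steps 2 and 3 take place on the event of Lemma 9.

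**Step 2: A function that detects the gap.** Let $x$ be $\kappa$-stable. Put $\theta_i=g_i'/(p_i'+\kappa)$, and replace $\theta_i$ by zero if its norm is below $1/n$. If $\theta_i\ne0$, the point $x_i+\theta_i$ lies between $x_i$ and the $P_n'$-mean of $V_i$. In all cases it belongs to $\operatorname{conv}Z$.

Let $w_i=\|\theta_i\|^2$ and $A=\sum_i(p_i'+\kappa)w_i$. An index whose vector was replaced contributes at most $\|g_i'\|/n\le2p_i'/n$ to $G_\kappa'(x)$. Hence
$$G_\kappa'(x)\le A+2/n .\tag{11}$$

Define $b_i=w_i-2\langle z-x_i,\theta_i\rangle$, $\gamma_i=\gamma(\nu_i,b_i)$ and
$$\psi=\max_i(\gamma_i)_+-\max_i(\gamma_i)_-,\qquad r=\sum_i\min\{(\nu_i)_+,w_i\}.$$
At a point $z$, only $\gamma_{I(z)}$ can be negative, and $\nu_{I(z)}\ge0$. Therefore
$$-b_{I(z)}(z)\le\gamma_{I(z)}(z)\le\psi(z)\le\sum_i\gamma_i(z).$$
The lower bound gives
$$P_n'\psi\ge\sum_i\big(2\langle g_i',\theta_i\rangle-p_i'w_i\big)=A+\kappa\sum_iw_i .$$
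The upper bound and stability give $P_n\psi\le\kappa\sum_iw_i+k/n$. Thus
$$A\le(P_n'-P_n)\psi+k/n .\tag{12}$$

**Step 3: Chaining.** At each scale $\tau=\tau_j$, choose $\tilde a_i$ and $\tilde b_i$ to approximate $a_i$ and $b_i$ as in Lemma 8. Round $w_i$ down to obtain $\tilde w_i$. Then (7) holds on all of $Z$, for every $i$.

At $\tau_0=16$, we have $\tilde\nu_i\le-12$, $|\tilde b_i|\le12$ and $\tilde a_i\le12$. Hence $\tilde\psi=\tilde r=\tilde\ell=0$ at that scale.

At every scale, $|\psi-\tilde\psi|\le2\max_i|\gamma_i-\tilde\gamma_i|\le8\tau$. Put $B=P_nr+\kappa\sum_iw_i+k/n$. Summing Lemma 6 over the centers,
$$P_n(\psi-\tilde\psi)^2\le4\sum_iP_n(\gamma_i-\tilde\gamma_i)^2\le C\tau LB .$$
Lemma 9 and (12) now yield
$$A\le C\big(\sqrt{\varepsilon B}+\varepsilon\big).\tag{13}$$

It remains to bound $B$. At each point, at most one term of $r$ is nonzero. Hence $0\le r-\tilde r\le\min\{r,3\tau\}$, and $P_n(r-\tilde r)^2\le3\tau P_nr$. Lemma 9 gives
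$$P_nr\le P_n'r+C\big(\sqrt{\varepsilon P_nr}+\varepsilon\big),$$
so $P_nr\le2P_n'r+C\varepsilon$. Since $P_n'r\le\sum_ip_i'w_i$, we obtain $B\le2A+C\varepsilon$. Substituting into (13) gives $A\le C\varepsilon$. By (11),
$$G_\kappa'(x)\le C\varepsilon .\tag{14}$$

For any $x\in\mathcal K^k$, the same choice of $\tilde a_i$ gives $0\le\ell_x-\tilde\ell\le\min\{\ell_x,3\tau/2\}$. Lemma 9 therefore also gives
$$P_n'\ell_x\le W_n(x)+C\big(\sqrt{\varepsilon W_n(x)}+\varepsilon\big).\tag{15}$$

**Step 4: Passing to the population.** We have shown that (14) and (15) hold simultaneously for all admissible $x$ and $\kappa$, with probability at least $1-\delta/2$ over both samples.

Now fix a first sample for which (4) fails with a sufficiently large constant, and fix a witness $(x,\kappa)$. Put $\theta_i=g_i/(p_i+\kappa)$ and
$$Y(z)=2\langle z-x_{I(z)},\theta_{I(z)}\rangle-\|\theta_{I(z)}\|^2 .$$
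By (1), $G_\kappa'(x)\ge G_\kappa(x)+(P_n'-P)Y$. Since $\|\theta_i\|\le2$, we have $|Y|\le6\|\theta_{I(z)}\|$, and so $PY^2\le36G_\kappa(x)$. By Chebyshev's inequality, $G_\kappa'(x)\ge G_\kappa(x)/2$ with conditional probability at least $1/2$. In that case (14) fails.

Similarly, suppose (5) fails at $x$ with a sufficiently large constant. Since $P\ell_x^2\le4W(x)$, we have $P_n'\ell_x\ge W(x)-\sqrt{8W(x)/n}$ with conditional probability at least $1/2$. In that case (15) fails, because the two inequalities together would imply (5).

Hence the first samples for which (4) or (5) fails have probability at most $\delta$. $\blacksquare$

### 5.4. Proof of Corollary 1

Take $\delta=1/n$. The failure event of Theorem 2 contributes at most $8/n$ to the risk. Outside it, $G_0(\hat x)\le C\varepsilon$ and $W(\hat x)\le\frac32W_n(x^0)+C\varepsilon$.

Let $D=W_n(x^0)-W(x^0)$, so that $\mathbb ED^2\le4W(x^0)/n$. If $W(x^0)>0$, the inequality $(D-a)_+\le D^2/(4a)$ for $a>0$ gives
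$$\mathbb E\big(\tfrac32W_n(x^0)-2W(x^0)\big)_+=\tfrac32\,\mathbb E\big(D-W(x^0)/3\big)_+\le\frac9{2n}.$$
If $W(x^0)=0$, the left side is zero. $\blacksquare$

### 5.5. Proof of Theorem 3

The centers remain in $\mathcal K$. Each accepted move lowers $W_n\in[0,4]$ by at least $1/(16n^2)$, which bounds the number of moves. Each pass needs $k$ constant-accuracy eigenvector computations and $\mathcal O(k\log n)$ cost evaluations.

Let $x$ be the output, and fix $i$. Put $\hat g_i=P_n[(z-x_i)\mathbf 1_{V_i}]$. If cell $i$ contains a sample, the candidate with $s=0$ gains at least $\|\hat g_i\|^2$. Otherwise $\hat g_i=0$. In both cases, $\|\hat g_i\|^2\le\eta^2/4$.

Recentering does not increase the cost, and a probe with an empty cell gains nothing. Thus, for $s\in\mathcal T$, each of the moves $\pm sv$ gains at most $\eta^2/4\le s^2$. Put $t(z)=\langle z-x_i,v\rangle$ and $\mu=|\nu_i|+\eta$. Applying (6) to $\theta=sv$ yields
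$$P_n(2s|t|-\mu)_+\le5s^2\qquad(s\in\mathcal T).$$

If $|t|<\mu$, then $t^2/\mu\le|t|\le2$. Otherwise $\mu/|t|\in[\eta/2,1]$, so some $s\in\mathcal T$ lies in $[\mu/|t|,2\mu/|t|)$. For this $s$, we have $s^{-2}(2s|t|-\mu)\ge t^2/(2\mu)$. It follows that
$$v^\top M_iv=P_n(t^2/\mu)\le2+10|\mathcal T| .$$
Since $|\mathcal T|\le\log_2(8n)$, we get $\lambda_{\max}(M_i)\le4+20\log_2(8n)=\kappa-1$.

Now let $\theta$ be arbitrary, with $w$ and $f$ as in Section 5.1. Pointwise,
$$\gamma(\nu_i,w-2f)\le2f\mathbf 1_{V_i}+(2|f|-|\nu_i|)_+\le2f\mathbf 1_{V_i}+\eta+f^2/\mu .$$
Averaging over the sample, the gain of the move is at most
$$2\langle\hat g_i,\theta\rangle+\eta+(\kappa-1)w\le\|\hat g_i\|^2+\eta+\kappa w\le1/n+\kappa w .$$
Hence $x$ is $\kappa$-stable. The remaining claims follow from Theorem 2 and (2). $\blacksquare$

### 5.6. Proof of Theorem 4

Let $e_0,\dots,e_k$ be orthonormal, and let $\alpha^2=31/32$ and $\beta^2=1/32$. Consider the $2k$ atoms $\alpha e_j\pm\beta e_0$, $1\le j\le k$. Take $x_j^0=\alpha e_j$, so that $W(x^0)=\beta^2$ for every distribution on the atoms.

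Draw $P$ from the Dirichlet prior with all parameters equal to $n/(2k)$. Condition on the sample and on the estimator's randomness. The output and its cells are then fixed. The posterior is Dirichlet with parameters $A_z\ge n/(2k)$ that sum to $2n$. All expectations below are posterior expectations. Let $K$ be the number of cells containing at least two atoms.

**Case 1:** $K\le k/4$. These cells contain at least $k$ atoms in total. Projecting onto $e_1,\dots,e_k$ shows that the squared distances from any $m$ atoms to any point sum to at least $\alpha^2(m-2)$. Each atom has expected mass at least $1/(4k)$. Hence
$$\mathbb EW(\hat x)-2W(x^0)\ge\frac{\alpha^2(k-2K)}{4k}-2\beta^2\ge\frac{15}{256}.$$

**Case 2:** $K>k/4$. For each of these $K$ cells, put
$$A_i=\sum_{z\in V_i}A_z,\qquad\bar u_i=\frac1{A_i}\sum_{z\in V_i}A_zz,\qquad S_i=\sum_{z\in V_i}A_z\|z-\bar u_i\|^2 .$$
Distinct atoms are at distance at least $2\beta$, so $S_i\ge n\beta^2/k$.

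Under a Dirichlet law, $p_i$ is independent of the normalized weights within the cell. The standard moment formulas give
$$\mathbb Ep_i=\frac{A_i}{2n},\qquad\mathbb Ep_i^2=\frac{A_i(A_i+1)}{2n(2n+1)},\qquad\mathbb E\|u_i-\hat x_i\|^2\ge\frac{S_i}{A_i(A_i+1)} .$$
Sum over the $K$ cells. By Cauchy–Schwarz,
$$\mathbb EG_0(\hat x)\ge\frac{\beta^2}{2k}\sum_i\frac1{A_i+1}\ge\frac{\beta^2K^2}{2k(2n+k)}\ge\frac{\beta^2k}{96n}.$$
Likewise,
$$\mathbb E\|\nabla W(\hat x)\|^2\ge\frac{4\sum_iS_i}{2n(2n+1)}\ge\frac{\beta^2}{6n}.$$

In both cases the posterior risks are at least $ck/n$ and $c/n$, respectively. Averaging gives the same bounds for the Bayes risks, and hence for the suprema over $P$. $\blacksquare$

### 5.7. Proof of Theorem 5

We use the mechanism observed in [15]: in high dimension, each sample is attracted to the centroid that contains it. Let $X=(\xi/4,\sqrt{15}\,e_U/4)$, where $\xi$ is a uniform sign and $U$ is independent and uniform on $\{1,\dots,n^3\}$. With probability tending to one, the sampled indices are distinct and $|\sum_t\xi_t|\le n/4$.

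On this event, and for large $n$, split the sample into two groups of size $N=n/2$. Do so in such a way that the first group has one or two more plus signs than the second. Let $x_1,x_2$ be the group means, and let $\bar\xi_1,\bar\xi_2$ be the mean signs. Then $0<\bar\xi_1-\bar\xi_2\le4/N$. At a point with sign $\xi$ and index $U$,
$$a_2-a_1=\frac1{16}(\bar\xi_1-\bar\xi_2)(2\xi-\bar\xi_1-\bar\xi_2)+\frac{15}{8N}\sigma_U .$$
Here $\sigma_U$ is $1$, $-1$ or $0$ according as $U$ occurs in the first group, the second group or neither.

The first term has absolute value at most $1/N$. Every sample is therefore strictly closer to its own group mean. This makes $x$ a fixed point of Lloyd's algorithm and a strict local minimizer of $W_n$.

A fresh point has $\sigma_U=0$ with probability at least $1-n^{-2}$. It then belongs to $V_1$ exactly when $\xi=1$. Thus the first coordinate of $g_1$ is
$$(1-\bar\xi_1)/8+o(1)\ge3/32-o(1),$$
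and $\|\nabla W(x)\|\ge1/10$ for large $n$. $\blacksquare$

## 6. The Application to Kernel Clustering

Kernel $k$-means clusters feature vectors in a separable Hilbert space. If the kernel is at most one on the diagonal, these vectors lie in the unit ball. Theorems 2 and 3 then hold with the same statistical bounds, because Lemma 8 is applied within the span of finitely many points. Algorithm 1 can be run on the Gram matrix of the samples and the initial centers.

Theorem 2 also gives fast rates for the excess cost. Suppose that, for some $\Lambda,\rho>0$, every $x$ with $W(x)\le\inf W+\rho$ satisfies
$$W(x)-\inf W\le\Lambda G_0(x).$$
Let $\hat x$ minimize $W_n$ over $\mathcal K^k$, and assume $\varepsilon\le c\min\{1,\rho^2\}$. Apply (5), together with Hoeffding's inequality at a fixed near-minimizer of $W$. With probability at least $1-2\delta$, the excess cost of $\hat x$ is at most $C\sqrt\varepsilon\le\rho$. Then (4) improves this to
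$$W(\hat x)-\inf W\le C\Lambda kL^{9/2}/n .$$
Unlike the margin condition of [13], this hypothesis does not require the set of optimal configurations to be finite.

## 7. Conclusion

The minimax rate for learning stationary $k$-means centers, measured by the Lloyd gap and subject to retaining the initial cost, is $k/n$ up to logarithmic factors. It is attained in any dimension by single-center local search, whereas MacQueen's rule has a logarithmic rate and ordinary local minima have no dimension-free rate. For the squared gradient, LD-mp attains the optimal dependence on $n$, up to logarithms, in polynomial time.

Three questions remain open. LD-mp stores the sample, and we do not know whether a one-pass method with $\mathcal O(kd)$ memory can match its rate. We do not know whether the optimal Lloyd gap can be attained in time polynomial in $d$. For the squared gradient, our upper and lower bounds differ by a factor of $k$, besides logarithms.
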